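# Worst-Case Convergence Time of Scaled Consensus over Delayed Links: A Diophantine Approach to the Generic Attracting Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic attracting law of Sun and Li combines a linear term with powers $\gamma_1<1<\gamma_2$ and yields scaled consensus in fixed time. This paper determines its speed on a strongly connected network in which each agent knows its own scaled state instantly and receives those of its neighbors with constant delays, not all zero. For every such delay vector, one formula gives the worst-case time to halve an error of size $M$, up to factors independent of $M$. The formula depends on the arithmetic of the total delays around the cycles. On a cooperative network whose cycle delays have rational rank $k+1$ and a basis with badly approximable ratios, the worst-case time to reduce the error from $M\ge2$ to $\varepsilon\le1$ has exact order
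$$M^{\frac{\gamma_2-1}{\gamma_2+k/2}}+\varepsilon^{-\frac{1-\gamma_1}{\gamma_1+k/2}}.$$
For almost all delays these exponents hold up to an arbitrarily small loss, with $k$ equal to the number of directed links minus the number of agents. The networks that converge uniformly exponentially are characterized, and all of them contain antagonistic links.

**Index Terms.** Scales, attracting law, communication delays, Diophantine approximation, multiagent systems.

## I. Introduction

Consensus protocols let a group of agents agree by exchanging information with their neighbors, and speed is a main criterion in their design. Linear protocols converge exponentially [2]. A fractional power gives finite-time convergence [3], and an additional power greater than one bounds the settling time uniformly in the initial state [4]–[6]. In scaled consensus [7] the agents agree on scaled versions of their states. Agreement up to sign under antagonistic interactions [8] is a related problem.

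Sun and Li [1] treated time-varying and nonlinear scales by a generic attracting law (GAL). It consists of a proportional term (P-term), a finite-time term (FT-term) and a finite-duration term (FD-term), each introduced to accelerate one phase of the motion. The scaled states that their protocol compares are computed locally and must be transmitted. We ask what each term contributes when transmission takes time, and how the answer depends on the individual link delays.

Linear consensus tolerates arbitrary bounded transmission delays and remains exponentially convergent [9]–[11]. Related results hold for nonlinear couplings of bounded gain [12], [13]. For linear agents, harmonic agreement trajectories survive a delay only under a phase condition [14]. Finite-time stability is known to be exceptional for delay equations [15], and fixed-time designs such as [16] compensate for a known input delay. These results do not give a rate for the GAL, whose gain is unbounded both at zero and at infinity.

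For strongly connected networks with constant delays, the contributions of this paper are:

i. the exact order of the worst-case halving time, for every nonzero delay vector and every error size;

ii. the resulting convergence exponents, which for almost all delays are determined by $\gamma_1,\gamma_2$ and the number of independent cycles; and

iii. a necessary and sufficient condition for uniform exponential convergence.

Several tools are borrowed. Comparison with a dilated solution goes back to Bénilan and Crandall [17]. Doubling of variables and sup-convolution come from viscosity theory [18]. The exponent $k/2$ also occurs for random walks on the circle with badly approximable steps [19], and Diophantine conditions are familiar in networks of vibrating strings [20].

Section II formulates the problem and Section III analyzes the delayed GAL. Section IV contains the main results. Sections V and VI give discussions and examples, and Section VII concludes.

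## II. Problem Formulation

Consider $N\ge2$ agents $\dot x_i=u_i$ and a real weight matrix $A=[a_{ij}]$ with zero diagonal. The directed graph with edge set $E=\{(i,j):a_{ij}\ne0\}$ is assumed strongly connected. This includes the undirected and detail-balanced graphs of [1]. Put $\sigma_{ij}=\operatorname{sgn}a_{ij}$ and $d_i=\sum_j|a_{ij}|$.

The scaled states are $y_i=g_i(x_i,t)$. We assume that $g_i$ is $C^1$, that $\partial g_i/\partial x_i\neq0$, and that $g_i(\cdot,t)$ maps onto $\mathbb R$. Thus $y_i$ determines $x_i$. The GAL is $\dot v=-\phi(v)$, where
$$\phi(v)=\rho v+\kappa_1|v|^{\gamma_1}\operatorname{sgn}v+\kappa_2|v|^{\gamma_2}\operatorname{sgn}v,$$
with $\rho\ge0$, $\kappa_1,\kappa_2>0$ and $0<\gamma_1<1<\gamma_2$. Write $\psi=\phi^{-1}$.

For $(i,j)\in E$, agent $i$ receives $y_j$ with a constant delay $\tau_{ij}\ge0$. We assume $\tau:=\max\tau_{ij}>0$. Define
$$(\Delta y)_i(t)=\sum_j|a_{ij}|\big(\sigma_{ij}y_j(t-\tau_{ij})-y_i(t)\big),$$
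and apply
$$u_i=\Big(\frac{\partial g_i}{\partial x_i}\Big)^{-1}\Big(\phi\big((\Delta y)_i\big)-\frac{\partial g_i}{\partial t}\Big).$$
Without delays this is the protocol of [1], including its double-power and antagonistic variants. The closed loop is
$$\psi(\dot y_i)=(\Delta y)_i,\qquad t\ge0,\tag{1}$$
with a continuous history on $[-\tau,0]$. If $y$ is a solution, so is $-y$.

Let $\Gamma_1,\dots,\Gamma_r$ be the simple directed cycles, a two-way link counting as a cycle. Let $\ell_p$ be the total delay of $\Gamma_p$, and let $\nu_p\in\{0,1\}$ be the parity of its number of negative edges. Then $0\le\ell_p\le N\tau$, and the vector $\ell$ is nonzero.

The network is *cooperative* if all $a_{ij}\ge0$, and *unbalanced* if $\nu\ne0$. In the remaining case every closed walk is positive. Multiplying $g_i$ by the sign of a path from $1$ to $i$ then makes the network cooperative, so we consider only the first two cases.

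Let $\mathcal E=\mathbb R$ in the cooperative case and $\mathcal E=\{0\}$ in the unbalanced case. The consensus error is
$$D(t)=\min_{y_*\in\mathcal E}\ \max_i\ \max_{t-\tau\le t'\le t}|y_i(t')-y_*|.$$
The worst-case convergence time and the halving time are
$$T(M,\varepsilon)=\sup_{D(0)\le M}\ \inf\{t\ge0:D(t)\le\varepsilon\},\qquad H(M)=T(M,M/2).$$

Positive constants $c,C$ depend only on $A$, the delays and $\phi$, unless a subscript shows otherwise. The symbol $\asymp$ means equality up to such constants. The distance from a real number $x$ to $\mathbb Z$ is $\|x\|$, and $|m|$ is the Euclidean norm of a vector $m$.

## III. The Attracting Law over Delayed Links

**Lemma 1.** The function $\psi$ is odd, increasing and globally Lipschitz, with constant $K$ say. For $v>0$ and $0<\theta\le1$,
$$\theta^{1/\gamma_1}\psi(v)\le\psi(\theta v),\qquad \psi(v)\asymp\min\{v^{1/\gamma_1},v^{1/\gamma_2}\}.\tag{2}$$
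For $0<\eta\le1/2$ and every $V>0$, one of the numbers $\lambda=1\pm\eta$ satisfies
$$\psi(V)-\lambda\psi(V/\lambda)\ge c_\eta\psi(V).\tag{3}$$

**Proof.** Away from zero, $\phi'\ge\min\{\kappa_1\gamma_1,\kappa_2\gamma_2\}$, which gives the Lipschitz bound. The relations $\phi(\theta v)\le\theta^{\gamma_1}\phi(v)$ and $\phi(v)\asymp\max\{v^{\gamma_1},v^{\gamma_2}\}$ give (2).

On $(0,\infty)$, $\phi(v)/v$ first strictly decreases and then strictly increases. Hence $\psi(v)/v$ first strictly increases and then strictly decreases. The continuous function
$$V\mapsto\min_{\lambda=1\pm\eta}\frac{\lambda\psi(V/\lambda)}{\psi(V)}$$
is therefore less than $1$ everywhere. Its limits at $0$ and $\infty$ are $(1+\eta)^{1-1/\gamma_1}<1$ and $(1-\eta)^{1-1/\gamma_2}<1$. This proves (3). ∎

Let $(L\xi)_i=\sum_j|a_{ij}|(\xi_i-\xi_j)$ and $\bar\tau_i=\sum_j|a_{ij}|\tau_{ij}$. By strong connectivity, the range of $L$ is the orthogonal complement of a positive vector. Since $\bar\tau$ is nonnegative and nonzero,
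$$(\xi,\mu)\mapsto L\xi+\mu\bar\tau\quad\text{maps }\mathbb R^N\times\mathbb R\text{ onto }\mathbb R^N.\tag{4}$$

**Lemma 2.** Let $y$ solve (1). Let $z$ be continuous for $t\ge-\tau$ and $C^1$ for $t\ge0$, with $|\psi(\dot z_i)-(\Delta z)_i|\le b$ for all $i$ and $t\geq 0$. If $|y_i-z_i|\le b_0$ on $[-\tau,0]$ for all $i$, then
$$|y_i(t)-z_i(t)|\le b_0+Cb(1+t),\qquad t\ge0.$$

**Proof.** Solve $L\xi+\mu\bar\tau=\mathbf 1$. Pairing with the positive vector shows $\mu>0$. Add a constant to $\xi$ so that $B_i(t)=\mu t+\xi_i>0$ for $t\ge-\tau$. Then
$$\sum_j|a_{ij}|\big(B_j(t-\tau_{ij})-B_i(t)\big)=-1.$$

Fix $b'>b$, and suppose that $|y_i-z_i|=b_0+b'B_i$ for some $i$ at a first time $t>0$. Changing the signs of $y$ and $z$ if necessary, assume $y_i(t)>z_i(t)$. Then $\dot y_i(t)\ge\dot z_i(t)$, so $(\Delta(y-z))_i(t)\ge-b$. The displayed identity gives $(\Delta(y-z))_i(t)\le-b'$, a contradiction. Let $b'\downarrow b$. ∎

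Local solutions exist by continuity [21, Ch. 2]. Lemma 2 with $b=0$ shows that they are unique and global. Taking $z\equiv y_*\in\mathcal E$ shows that any bound on $\max_i|y_i-y_*|$ over a window of length $\tau$ persists forever. In particular, $D$ is nonincreasing.

The next lemma shows that the nonlinearity removes fast oscillations.

**Lemma 3.** Let $y$ solve (1), with $|y_i|\le M$ on $[-\tau,\infty)$ for all $i$. Let $0<\eta\le1/2$ and $V>0$. There is a time $t_1=C_\eta M/\psi(V)$ such that
$$|y_i(t)-y_i(t')|\le3\eta M+V|t-t'|\qquad\text{for all }t,t'\ge t_1.$$

**Proof.** Choose $\lambda$ as in (3). With $\bar d=\max_i d_i$, set
$$b=\frac{c_\eta\psi(V)}{2(K+\bar d\tau)},\qquad t_1=\frac{3M}{b},\qquad w_i(t,h)=y_i(t+h)-\lambda y_i(t).$$
We claim that for $-\tau\le t\le t_1$ and $h\ge0$,
$$|w_i(t,h)|<Vh+2\eta M+b(t_1-t).\tag{5}$$
This is clear when $t\le0$, when $h=0$, and when $h\ge3M/V$. If it fails, compactness gives a first time $t\in(0,t_1]$ at which equality holds for some $i$ and some $h>0$. We may assume $w_i(t,h)>0$.

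Differentiation in $h$ gives $\dot y_i(t+h)=V$. The left derivative in $t$ gives $V-\lambda\dot y_i(t)\ge-b$. By Lemma 1,
$$\psi(\dot y_i(t+h))-\lambda\psi(\dot y_i(t))\ge\psi(V)-\lambda\psi\Big(\frac{V+b}{\lambda}\Big)\ge c_\eta\psi(V)-Kb.$$
By (1) and the minimality of $t$, the left side equals
$$\sum_j|a_{ij}|\big(\sigma_{ij}w_j(t-\tau_{ij},h)-w_i(t,h)\big)\le\bar d\tau b.$$
This contradicts the choice of $b$, so (5) holds.

At $t=t_1$ we obtain $|y_i(t_1+h)-y_i(t_1)|\le3\eta M+Vh$. Applying this to the forward time translates of $y$ completes the proof. ∎

Consider the random walk that moves from $i$ to $j$ with probability $|a_{ij}|/d_i$. The delay $\ell(P)$ of a walk $P$ is the sum of its edge delays, and its sign $\sigma(P)$ is the product of its edge signs. Let $U_i$ and $\Xi_i$ be the delay and sign of the random walk from $i$ up to its first visit to vertex $1$. Then $\mathbb EU_i\le C$.

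**Lemma 4.** Let $y$, $M$ and $\eta$ be as in Lemma 3. Let $n\ge1$ and $V=\phi(\eta M/n)$. There is a function $G:\mathbb R\to\mathbb R$ such that
$$|G(t)-G(t')|\le3\eta M+V|t-t'|,\tag{6}$$
$$|G(t+m\cdot\ell)-(-1)^{m\cdot\nu}G(t)|\le CM|m|/\sqrt n\qquad(m\in\mathbb Z^r)\tag{7}$$
for all real $t,t'$, and
$$\big|y_i(t)-\mathbb E[\Xi_iG(t-U_i)]\big|\le C\eta M\qquad(t\ge C_\eta n).\tag{8}$$

**Proof.** Take $t_1$ from Lemma 3 and put $f(t)=y_1(\max\{t,t_1\})$. An excursion is a walk from $1$ up to its first return to $1$. Let $Z$ and $\Xi$ be the total delay and sign of a Poisson number, with mean $n$, of independent random excursions. Define
$$G(t)=\mathbb E[\Xi f(t-Z)].$$
Then (6) follows from Lemma 3.

*Proof of (7).* The numbers of occurrences of the different excursions are independent Poisson variables. For an excursion $P$ of probability $p_P>0$, the count $Y$ has mean $np_P$. The laws of $Y$ and $Y+1$ have $L^1$ distance
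$$\mathbb E\,|1-Y/(np_P)|\le(np_P)^{-1/2}.$$
Hence
$$|G(t)-\sigma(P)G(t-\ell(P))|\le C_PM/\sqrt n.$$
By concatenation, the same bound holds for every closed walk $P$ through $1$.

Choose such a walk that meets $\Gamma_p$, and compare it with the walk obtained by inserting $\Gamma_p$. This gives (7) when $\pm m$ is the $p$th unit vector. Iteration gives the general case.

*Proof of (8).* For $\varsigma=\pm1$ and $t\ge t_1$, let
$$F_i^\varsigma(t)=\max_{t'\ge t_1}\big(\varsigma y_i(t')-V|t-t'|\big).$$
Lemma 3 gives $\varsigma y_i\le F_i^\varsigma\le\varsigma y_i+3\eta M$.

Let $t\ge t_2:=t_1+\tau+2M/V$. A maximizer $t'$ satisfies $|t-t'|\le2M/V$. Thus $t'\ge t_1+\tau$, and maximality gives $|\dot y_i(t')|\le V$. Using $t'-\tau_{ij}$ as a competitor at time $t-\tau_{ij}$, we find
$$\sum_j|a_{ij}|\big(F_j^{\varsigma\sigma_{ij}}(t-\tau_{ij})-F_i^\varsigma(t)\big)\ge\varsigma(\Delta y)_i(t')\ge-\psi(V).$$

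Let $X_l,S_l,\Sigma_l$ be the position, delay and sign of the random walk from $i$ after $l$ steps. Put $l_*=\lceil n/\eta\rceil$ and take $t\ge t_2+l_*\tau$. By the last inequality,
$$F_{X_l}^{\varsigma\Sigma_l}(t-S_l)+\frac{l\,\psi(V)}{\min_jd_j},\qquad 0\le l\le l_*,$$
is a submartingale. Optional stopping for both values of $\varsigma$ yields, for every stopping time $\zeta\le l_*$,
$$\big|y_i(t)-\mathbb E[\Sigma_\zeta y_{X_\zeta}(t-S_\zeta)]\big|\le3\eta M+C\psi(V)\,\mathbb E\zeta.\tag{9}$$

Draw the Poisson number at the start, independently of the walk. Let $\zeta'$ be the number of steps needed to reach $1$ and then complete that many excursions. Then $\mathbb E\zeta'\le Cn$, so $\mathbb P(\zeta'>l_*)\le C\eta$.

Take $\zeta=\min\{\zeta',l_*\}$. The right side of (9) is at most $C\eta M$. On the event $\zeta'\le l_*$, the random variable in (9) equals $\Xi_i\Xi f(t-U_i-Z)$, where $(U_i,\Xi_i)$ and $(Z,\Xi)$ are independent. The complementary event contributes an error of at most $C\eta M$. This gives the estimate in (8).

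Finally, $t_2+l_*\tau\le C_\eta n$, because $M/V\le KM/\psi(V)=Kn/\eta$. ∎

## IV. Convergence Time of Scaled Consensus

### A. The halving time

Define the *detuning* of a frequency $\omega$ by
$$\delta(\omega)=\max_p\|\omega\ell_p-\nu_p/2\|.$$
It vanishes when a sinusoid of frequency $\omega$ returns unchanged around every cycle. With $\omega_0=1/(4N\tau)$, put
$$\Lambda(M)=\inf_{\omega\ge\omega_0}\Big\{\delta(\omega)^2+\frac{\psi(\omega M)}{M}\Big\}.\tag{10}$$
The first term represents damping by interference between routes, and the second damping by the attracting law. Note that $0<\Lambda(M)\le1/4+K\omega_0$.

We use Khintchine's transference theorem in the form proved by Håstad [22]. For every Euclidean norm $\mathcal N$ on $\mathbb R^r$, with dual norm $\mathcal N^*$, and every $x\in\mathbb R^r$,
$$\min_{m\in\mathbb Z^r}\mathcal N(x-m)\le C_r\sup_{q\in\mathbb Z^r\setminus\{0\}}\frac{\|q\cdot x\|}{\mathcal N^*(q)},\tag{11}$$
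where $C_r$ depends only on $r$.

**Lemma 5.** Let $R\ge4$ and $\Omega>0$. Suppose that $\delta(\omega)>1/R$ whenever $\omega_0\le\omega\le\Omega$.

i. If the network is cooperative, then for every $h\in\mathbb R$ there is $m\in\mathbb Z^r$ with $|m|\le C(R+|h|)$ and $|m\cdot\ell-h|\le C/\Omega$.

ii. If it is unbalanced, there is $m\in\mathbb Z^r$ with $m\cdot\nu$ odd, $|m|\le CR$ and $|m\cdot\ell|\le C/\Omega$.

**Proof.** Use the mutually dual norms
$$\mathcal N(x)^2=\frac{|x|^2}{R^2}+\Omega^2(x\cdot\ell)^2,\qquad \mathcal N^*(q)^2=\min_{\omega\in\mathbb R}\Big(R^2|q-\omega\ell|^2+\frac{\omega^2}{\Omega^2}\Big).$$
Every nonzero $q\in\mathbb Z^r+\nu/2$ has $\mathcal N^*(q)>1$. Otherwise, after changing the sign of $q$ if necessary, $|q-\omega\ell|\le1/R$ for some $\omega\in[0,\Omega]$. Some coordinate has $|q_p|\ge1/2$, so $\omega\ell_p\ge1/4$ and $\omega\ge\omega_0$. But $\delta(\omega)\le1/R$, contrary to the hypothesis.

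For i, apply (11) to $x=h\ell/|\ell|^2$. Its right side is at most $C_r/2$, which gives both bounds.

For ii, exchange the two norms in (11) and take $x=\nu/2$. The left side exceeds $1$. Hence some integer vector $m$ has $\mathcal N(m)<C_r\|m\cdot\nu/2\|$, and this vector has the stated properties. ∎

**Theorem 1.** For every strongly connected network, cooperative or unbalanced, and all constant delays with $\tau>0$,
$$\frac{c}{\Lambda(M)}\le H(M)\le\frac{C}{\Lambda(M)}\qquad\text{for all }M>0.$$

**Proof.** *Upper bound.* Let $D(0)\le M$. After subtracting an element of $\mathcal E$, we have $|y_i|\le M$ at all times. Write $\Lambda=\Lambda(M)$ and set
$$R=4+2\Lambda^{-1/2},\qquad\Omega=\frac{\phi(\Lambda M/2)}{M}.$$
For $\omega_0\le\omega\le\Omega$, definition (10) gives $\delta(\omega)^2\ge\Lambda/2>R^{-2}$. Thus Lemma 5 applies.

Apply Lemma 4 with $n=R^2\eta^{-2/\gamma_1}$. Then $R/\sqrt n\le\eta$. By (2),
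$$\psi(V)=\frac{\eta M}{n}\le\eta^{1/\gamma_1}\frac{\Lambda M}{2}=\eta^{1/\gamma_1}\psi(\Omega M)\le\psi(\eta\Omega M),$$
so $V/\Omega\le\eta M$.

In the cooperative case, take $m$ from Lemma 5.i. By (6) and (7),
$$|G(t+h)-G(t)|\le3\eta M+\frac{CV}{\Omega}+\frac{CM(R+|h|)}{\sqrt n}\le C\eta M(1+|h|).$$
Here $\Xi_i=1$ and $\mathbb EU_i\le C$. Hence (8) gives $|y_i(t')-G(t)|\le C\eta M$ for all $i$ and all $t'\in[t-\tau,t]$, once $t\ge C_\eta n+\tau$.

In the unbalanced case, take $m$ from Lemma 5.ii. Then
$$2|G(t)|\le|G(t)-G(t+m\cdot\ell)|+|G(t+m\cdot\ell)+G(t)|\le C\eta M,$$
and (8) gives $|y_i(t)|\le C\eta M$ for $t\ge C_\eta n$.

In both cases $D(C_\eta n+\tau)\le C\eta M$. Fix $\eta$ so that $C\eta\le1/2$. Since $R^2\le C/\Lambda$, the upper bound follows.

*Lower bound.* Fix $\omega\ge\omega_0$. Write $\delta=\delta(\omega)$ and $J=\delta^2+\psi(\omega M)/M$. It suffices to prove $H(M)\ge c/J$. A history bounded by $M$ with $y_1(0)=-y_2(0)=M$ shows that $H(M)\ge\tau$. We may therefore assume that $J$ is below a small constant.

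Give the edge $(i,j)$ the phase $\alpha_{ij}=\omega\tau_{ij}-(1-\sigma_{ij})/4$, and add phases along walks. A closed walk with at most $2N$ edges splits into at most $N$ simple cycles. Its phase is thus within $N\delta$ of an integer.

Let $\theta_i$ be the phase of a fixed simple path from $1$ to $i$. Consider the path to $j$, and the path to $i$ followed by $(i,j)$. Closing both by the same simple path from $j$ to $1$ shows that
$$\theta_j-\theta_i-\alpha_{ij}\equiv e_{ij}\pmod 1,\qquad|e_{ij}|\le2N\delta.$$

By (4), there are $\xi,\mu$ with $|\xi|+|\mu|\le C\delta$ and $(L\xi+\mu\bar\tau)_i=\sum_j|a_{ij}|e_{ij}$. Put
$$\theta'=\theta+\xi,\qquad\omega'=\omega+\mu,\qquad e'_{ij}=e_{ij}+\xi_j-\xi_i-\mu\tau_{ij}.$$
Then $|e'_{ij}|\le C\delta$ and $\sum_j|a_{ij}|e'_{ij}=0$. Since $J$ is small, $\omega/2\le\omega'\le2\omega$.

Let $z_i(t)=M\cos2\pi(\omega't+\theta'_i)$. The first-order terms cancel, so
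$$|(\Delta z)_i|\le M\Big|\sum_j|a_{ij}|\big(\exp(2\pi\mathrm i\,e'_{ij})-1\big)\Big|\le CM\delta^2.$$
Also $|\psi(\dot z_i)|\le\psi(4\pi\omega M)$. By Lemma 2 and (2), the solution with history $z$ satisfies
$$|y_i(t)-z_i(t)|\le C\big(M\delta^2+\psi(4\pi\omega M)\big)(1+t)\le CMJ(1+t).\tag{12}$$

On $[t,t+2/\omega_0]$, the function $z_1$ takes both values $\pm M$, while $y_1$ stays within $D(t)$ of a constant. Hence $D(t)\ge M-CMJ(1+t)$, which exceeds $M/2$ for $t\le c/J$. Since $D(0)\le M$, the proof is complete. ∎

### B. The convergence exponents

Let $k+1$ be the dimension of the $\mathbb Q$-span of the cycle delays. Number the cycles so that $\ell_1,\dots,\ell_{k+1}$ is a basis, and put $\vartheta=(\ell_2,\dots,\ell_{k+1})/\ell_1$. For $k\ge1$ and $s>0$, consider the condition
$$\max_p\|q\vartheta_p\|\ge c_s\,q^{-1/s}\qquad\text{for all integers }q\ge1.\tag{13}$$
The vector $\vartheta$ is *badly approximable* if (13) holds with $s=k$. This is the case when $1,\vartheta_1,\dots,\vartheta_k$ is a basis of a real number field [23]. For $s\ge0$, define
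$$\Theta_s=M^{\frac{\gamma_2-1}{\gamma_2+s/2}}+\varepsilon^{-\frac{1-\gamma_1}{\gamma_1+s/2}}.$$

**Theorem 2.** Under the assumptions of Theorem 1, the following hold for all $M\ge2$ and $0<\varepsilon\le1$.

i. For every network, $T(M,\varepsilon)\le C\Theta_0$.

ii. For a cooperative network, $T(M,\varepsilon)\ge c\Theta_k$. If in addition $k=0$ or $\vartheta$ is badly approximable, then $T(M,\varepsilon)\asymp\Theta_k$.

iii. For either kind of network and Lebesgue-almost every $(\tau_{ij})\in(0,\infty)^E$, one has $k=|E|-N$, and for every $\eta>0$,
$$c_\eta\Theta_{k+\eta}\le T(M,\varepsilon)\le C_\eta\Theta_{\max\{k-\eta,0\}}.$$

**Proof.** Constants in this proof may depend on $s$. For $R\ge1$, let $W(R)$ be the least $\omega\ge\omega_0$ with $\delta(\omega)\le1/R$, or $\infty$ if there is none. We first show that
$$\begin{aligned}W(R)\le CR^s\text{ for all }R\ &\Longrightarrow\ T\ge c\Theta_s,\\ W(R)\ge cR^s\text{ for all }R\ &\Longrightarrow\ T\le C\Theta_s.\end{aligned}\tag{14}$$

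For any $M>0$, let $n=n_s(M)=M^{(\gamma-1)/(\gamma+s/2)}$, where $\gamma=\gamma_1$ if $M\le1$ and $\gamma=\gamma_2$ otherwise. Then $n\ge1$ and $n^{s/2}M=(M/n)^\gamma$. The last quantity is at most $1$ in the first case and at least $1$ in the second. Thus (2) gives
$$\psi(n^{s/2}M)/M\asymp1/n.$$

Under the first hypothesis, the choice $\omega=W(\sqrt n)$ gives $\Lambda(M)\le C/n$. Under the second, every $\omega\ge\omega_0$ has $\delta(\omega)^2>1/n$ or $\omega\ge cn^{s/2}$, so $\Lambda(M)\ge c/n$. Theorem 1 gives $H(M)\ge cn_s(M)$ and $H(M)\le Cn_s(M)$, respectively. Now (14) follows by summing geometric series in
$$\max\{H(M),H(2\varepsilon)\}\le T(M,\varepsilon)\le\sum_{j\ge0:\ 2^{-j}M>\varepsilon}H(2^{-j}M).$$

Part i follows from $W\ge\omega_0$.

For ii, choose a positive integer $q_0$ such that every $q_0\ell_p$ is an integer combination of the basis. Dirichlet's theorem gives an integer $1\le q\le CR^k$ with all $\|q\vartheta_p\|\le1/R$. Then $\omega=q_0q/\ell_1\ge\omega_0$ has $\delta(\omega)\le C/R$. Hence $W(R)\le CR^k$.

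Next, (13) implies $W(R)\ge cR^s$ on either kind of network. To see this, let $\omega\ge\omega_0$ and $\delta(\omega)\le1/R$, and let $q$ be the integer nearest to $2\omega\ell_1$. For large $R$ we have $1\le q\le C\omega$ and $\|q\vartheta_p\|\le C/R$, so $\omega\ge cR^s$. Bounded $R$ is covered by $W\ge\omega_0$. Together with i, this proves ii.

For iii, the incidence vectors of the directed cycles of a strongly connected graph span a space of dimension $|E|-N+1$ [24]. Choose cycles forming a basis. Their delays are a surjective linear function of $(\tau_{ij})$, so they are rationally independent for almost all delays. Thus $k=|E|-N$.

By the convergence case of the Khintchine–Groshev theorem, almost all delays satisfy (13) for every $0<s<k$. They also satisfy, for every $s>k$,
$$\Big|\sum_{p\le k+1}m'_p\ell_p\Big|\ge c|m'|^{-s}\qquad(0\ne m'\in\mathbb Z^{k+1}).\tag{15}$$
The first property and part i give the upper bound. Part ii gives the lower bound for cooperative networks.

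For an unbalanced network, let $R\ge4$ and $\Omega<W(R)$, and take $m$ from Lemma 5.ii. The edge vector $\sum_pm_p\mathbf 1_{\Gamma_p}$ is nonzero, because its sum over the negative edges is odd. A fixed integer multiple of it has integer coordinates $m'\ne0$ in the cycle basis, with $|m'|\le CR$. By (15), $C/\Omega\ge cR^{-s}$. Therefore $W(R)\le CR^s$ for every $s>k$, and (14) applies. ∎

The error $D$ also counts an oscillation common to all agents. For almost all delays, discarding such oscillations does not change the exponents. Let $T'(M,\varepsilon)$ be the supremum of the times at which some solution with $D(0)\le M$ has $\max_{i,j}|y_i(t)-y_j(t)|>\varepsilon$.

**Corollary 1.** For a cooperative network, Theorem 2.iii also holds with $T'$ in place of $T$.

**Proof.** The upper bound follows from $T'(M,\varepsilon)\le T(M,\varepsilon/2)$.

Fix an edge $(i,j)$ and $s>k$. Repeat the proof of Lemma 5.ii with an extra coordinate $\ell_0=\tau_{ij}$, $\nu_0=1$, using $4$ in place of $R$ in that coordinate. This gives one of two alternatives:

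(a) some $\omega\in[\omega_0,\Omega]$ has $\delta(\omega)\le1/R$ and $\|\omega\tau_{ij}\|\ge1/4$;

(b) $|m_0\tau_{ij}+m\cdot\ell|\le C/\Omega$ for an odd integer $m_0$ with $|m_0|\le C$ and an integer vector $m$ with $|m|\le CR$.

A single edge is not in the cycle space, so $\tau_{ij}$ can vary with $\ell$ held fixed. A bounded interval contains $O(R^k)$ of the numbers $m\cdot\ell$ with $|m|\le CR$. The Borel–Cantelli lemma along dyadic $R$ shows that, for almost all delays, the left side in (b) is at least $cR^{-s}$. Hence (a) holds with $\Omega=CR^s$.

Suppose $n_s(M)$ is large, take $R=n_s(M)^{1/2}$, and use this $\omega$ in the lower bound of Theorem 1. Then $J\le C/n_s(M)$ and
$$\|\theta'_j-\theta'_i\|\ge1/4-C\delta\ge1/6.$$
Thus $z_i-z_j$ has amplitude at least $M$, and (12) gives $T'(M,M/2)\ge cn_s(M)$. The claim follows because $T'(M,\varepsilon)$ is at least each of $T'(M,M/2)$, $T'(2\varepsilon,\varepsilon)$ and $T'(2,1)>0$. ∎

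### C. Exponential convergence

**Theorem 3.** Under the assumptions of Theorem 1, a bound $D(t)\le Ce^{-ct}D(0)$ holds for all solutions if and only if
$$m\cdot\ell=0\ \text{ and }\ m\cdot\nu\text{ is odd}\qquad\text{for some }m\in\mathbb Z^r.\tag{16}$$
If (16) fails, as it does on every cooperative network, then $H(M)\to\infty$ both as $M\to0$ and as $M\to\infty$.

**Proof.** Under (16),
$$1/2=\|m\cdot(\omega\ell-\nu/2)\|\le\delta(\omega)\sum_p|m_p|.$$
Hence $\Lambda\ge c$, and $H$ is bounded by Theorem 1. Repeated halving gives the exponential estimate.

If (16) fails, then $\inf_{\omega\ge\omega_0}\delta(\omega)=0$. For a cooperative network this follows from $W(R)\le CR^k$. For an unbalanced one, a positive infimum would allow $\Omega\to\infty$ in Lemma 5.ii with $R$ fixed. One of the finitely many available vectors $m$ would then satisfy (16).

Since $\psi(v)/v\to0$ at both $0$ and $\infty$, we obtain $\Lambda(M)\to0$ at both ends. Thus $H(M)\to\infty$, which excludes a uniform exponential estimate. ∎

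## V. Discussions

Theorem 2 separates the roles of the three terms. The P-term affects only the constants. The FT-term fixes the exponent of $\varepsilon$, which worsens as $\gamma_1$ decreases. The FD-term fixes the exponent of $M$, which worsens as $\gamma_2$ increases. Both tuning rules of the delay-free setting are therefore reversed. By comparison, the P-term alone needs only $O(\log(M/\varepsilon))$ time on a cooperative network [10], [11].

The loss of exponential convergence is not special to powers. Lemma 2 and the first inequality in (12) hold for every odd increasing homeomorphism $\phi$ of $\mathbb R$. If its scalar law is fixed-time stable, then
$$\frac{v}{\phi(v)}\le2\int_{v/2}^v\frac{du}{\phi(u)}\to0$$
at both $0$ and $\infty$. Hence $H(M)\to\infty$ at both ends on every cooperative network considered here.

Additional delay can improve the exponents. Since $k\le|E|-N$, no nonzero delay vector on a cooperative network does better than the order $\Theta_{|E|-N}$. Badly approximable vectors are dense, so arbitrarily small increases of the given delays attain this order. A directed ring has $|E|=N$ and admits no such improvement.

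The lower bounds are worst-case statements. Their histories depend on $M$ and $\varepsilon$, and a particular trajectory may converge faster. The constants are not uniform in the delays. Time-varying delays and delays in an agent's own state are not covered.

## VI. Illustrative Examples

Take $\gamma_1=1/3$ and $\gamma_2=5/3$, as in [1], so that
$$\Theta_k=M^{4/(10+3k)}+\varepsilon^{-4/(2+3k)}.$$
The orders below are calculated from the theorems.

**Example 1.** The first network of [1] has six agents and the eight two-way links $12,13,14,24,35,36,45,56$. Thus $|E|=16$. Let $d>0$. In the first three rows, delays act in both directions and unlisted links have none.

| Delays | $k$ | Order of $T(M,\varepsilon)$ |
|---|---|---|
| $d$ on link 12 | 0 | $M^{2/5}+\varepsilon^{-2}$ |
| $d,\ \sqrt2\,d$ on links 12, 13 | 1 | $M^{4/13}+\varepsilon^{-4/5}$ |
| $d,\ 2^{1/3}d,\ 4^{1/3}d$ on links 12, 13, 14 | 2 | $M^{1/4}+\varepsilon^{-1/2}$ |
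| almost every choice of the 16 delays | 10 | $M^{1/10+o(1)}+\varepsilon^{-1/8+o(1)}$ |

Passing from the first row to the second, or from the second to the third, only adds delay, yet it improves both exponents.

**Example 2.** Consider an undirected ring of four agents with one antagonistic link. With equal delays, the negative cycle of length four has twice the delay of a positive cycle of length two. Condition (16) holds, and convergence is exponential. For almost every perturbation of the eight delays, $k=4$ and $T$ has order $M^{2/11+o(1)}+\varepsilon^{-2/7+o(1)}$. Here equal delays are faster than generic ones, whereas on cooperative networks they give the slowest order.

## VII. Conclusion

On strongly connected networks with constant link delays, not all zero, the worst-case halving time of the GAL protocol has the order of the reciprocal of (10). This formula balances the detuning of the cycles against the damping supplied by the attracting law. It gives exact polynomial orders on cooperative networks with commensurate or badly approximable cycle delays, and the exponents for almost all delays. It also identifies the antagonistic networks on which convergence is uniformly exponential.

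## References

[1] M. Sun and X. Li, "Time-varying and nonlinearly scaled consensus of multiagent systems: A generic attracting law approach," arXiv:2008.10028, 2020.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[3] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Autom. Control*, vol. 55, no. 4, 2010.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[5] S. Parsegov, A. Polyakov, and P. Shcherbakov, "Fixed-time consensus algorithm for multi-agent systems with integrator dynamics," *IFAC Proc. Volumes*, vol. 46, no. 27, 2013.

[6] R. Aldana-López, D. Gómez-Gutiérrez, M. Defoort, J. D. Sánchez-Torres, and A. J. Muñoz-Vázquez, "A class of robust consensus algorithms with predefined-time convergence under switching topologies," *Int. J. Robust Nonlinear Control*, 2019, arXiv:1812.07545.

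[7] S. Roy, "Scaled consensus," *Automatica*, vol. 51, 2015.

[8] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[9] A. Papachristodoulou, A. Jadbabaie, and U. Münz, "Effects of delay in multi-agent consensus and oscillator synchronization," *IEEE Trans. Autom. Control*, vol. 55, no. 6, 2010.

[10] C. Somarakis and J. S. Baras, "Delay-independent stability of consensus networks with application to flocking," *12th IFAC Workshop on Time Delay Systems*, 2015.

[11] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714, 2020.

[12] C. Somarakis and J. S. Baras, "On the convergence rate of non-linear consensus networks with delays," *9th IFAC Symp. Nonlinear Control Systems*, pp. 705–710, 2013.

[13] J. Haskovec, "Direct proof of unconditional asymptotic consensus in the Hegselmann-Krause model with transmission-type delay," arXiv:2010.14071, 2020.

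[14] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[15] D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti, and J.-P. Richard, "Comments on finite-time stability of time-delay systems," *Automatica*, vol. 50, no. 7, 2014.

[16] J. Ni et al., "Fixed-time leader-following consensus for second-order multiagent systems with input delay," *IEEE Trans. Ind. Electron.*, vol. 64, no. 11, 2017.

[17] Ph. Bénilan and M. G. Crandall, "Regularizing effects of homogeneous evolution equations," in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981.

[18] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[19] D. Hensley and F. E. Su, "Random walks with badly approximable numbers," in *Unusual Applications of Number Theory*, DIMACS Ser., vol. 64, 2004.

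[20] R. Dáger and E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures*, Springer, 2006.

[21] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[22] J. Håstad, "Dual vectors and lower bounds for the nearest lattice point problem," *Combinatorica*, vol. 8, 1988.

[23] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Math., vol. 785, Springer, 1980.

[24] C. Berge, *Graphs and Hypergraphs*, North-Holland, 1973.
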